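# Non-Euclidean SAM Can Sharpen Minima: Small-Radius Dynamics in Every Norm and a Rank-One Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) can be run with any norm on its perturbation, and the nuclear norm gives the memory-efficient rank-one method νSAM. We study what these methods do to sharpness, for full-batch gradient steps near a nondegenerate manifold of minimizers, as the radius tends to zero. In every norm, the perturbation is selected by a quadratic form close to the *square* of the Hessian, while the weights descend a form close to the Hessian itself. In dimension at least three, this mismatch can reverse the intended effect for every norm that is not a multiple of the Euclidean one. We construct a least-squares loss with a uniform eigengap on which the method, with small stepsize and radius and from an open set of initializations, multiplies the whole Hessian by an arbitrarily large factor. The same holds for νSAM with one warm-started power iteration. We then give Gibbs-SAM, which uses one gradient per step and, for the nuclear norm, stores two rank-one perturbations per layer. In every norm and without an eigengap, it tracks the subgradient flow of worst-case sharpness as stepsize and radius, and then temperature, tend to zero. This guarantee is asymptotic, and its constants may be exponentially large.

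## 1 Introduction

Sharpness-aware minimization (Foret et al., 2020) evaluates the gradient at adversarially perturbed weights,

$$x^{k+1}=x^k-\gamma\nabla f(x^k+\rho\varepsilon^k), \tag{1}$$

where $\varepsilon^k$ maximizes $\langle\nabla f(x^k),\varepsilon\rangle$ over a unit ball. Pethick et al. (2025) observed that a nuclear norm ball makes $\varepsilon^k$ rank one in each layer, so that it costs almost nothing to store. Their method, νSAM, performs comparably to SAM in experiments. They also prove fixed-radius convergence on isotropic quadratics for an arbitrary norm, and suggest exploring further norms.

The purpose of SAM, however, is to choose *among* minimizers. For the Euclidean ball, Wen et al. (2022) showed that full-batch SAM drifts along the minimizers so as to decrease the top Hessian eigenvalue, provided that eigenvalue is simple. With another ball $K$, the min-max derivation suggests that SAM should decrease

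$$S(p)=\max_{\varepsilon\in K}\langle\varepsilon,\nabla^2f(p)\varepsilon\rangle .$$

This leads to our question:

*Does SAM still minimize sharpness when its norm is changed, and if not, can a method with rank-one perturbations do so?*

We answer both parts in the small-radius limit.

- **Limit dynamics in every norm.** For every stable stepsize and every tie-breaking rule, the motion along the minimizers solves an explicit differential inclusion (Theorem 4.2). The result also covers the single warm-started power iteration that νSAM uses in practice.
- **A dichotomy.** Let $d\ge3$, let the top Hessian eigenvalue be at least twice the second, and start near the dominant oscillation. Euclidean SAM then never increases the top eigenvalue. For *every* other ball there is a loss on which SAM, with small stepsize, multiplies the Hessian by an arbitrarily large factor (Theorem 4.4). The top eigenvalue, the trace and $S$ all grow by that factor.
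- **When rank one loses nothing.** Under the same gap and starting condition, exact νSAM on a single matrix has the same limit trajectory as SAM if the top Hessian eigenvector has rank one (Corollary 4.3).
- **A repair.** Gibbs-SAM tracks the subgradient flow of $S$ in every norm, from every start within $O(\rho)$ of the minimizers, when stepsize, radius and temperature are suitably small (Theorem 4.6).

Table 1: Motion along the minimizers in the limits of Section 4, for layers of size $n_i\times m_i$.

| Method | Gradients per step | Perturbation storage | Effect on sharpness |
|---|---|---|---|
| SAM | 2 | $\sum_i n_im_i$ | Descends $\lambda_1$, given a gap and a suitable start |
| νSAM | 2 | $\sum_i(n_i+m_i)$ | Can inflate the Hessian under the same conditions |
| Gibbs-SAM (nuclear) | 1 | $2\sum_i(n_i+m_i)$ | Descends $S$, without either condition |

**Limitations** We treat full-batch gradients with gradient descent as the base optimizer. The counterexamples are constructed losses. We report no experiments and make no claim about test error. The guarantee for Gibbs-SAM is not a polynomial-time bound.

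## 2 Related work

**Implicit bias of SAM** The closest results are those of Bartlett et al. (2022) and Wen et al. (2022), both for the Euclidean norm. The former show that SAM approaches a two-cycle on quadratics, using a potential for the sign-flipped iterates. Our level function extends that idea. The latter derive the flow of the top eigenvalue, in the manifold framework of Li et al. (2021), under an eigengap and a nondegenerate start. Moon et al. (2026) study $\ell_\infty$ and $\ell_2$ perturbations in a different regime, namely diagonal networks on separable data.

**Other norms** Si & Yun (2023) analyze Euclidean SAM at fixed radius, and Pethick et al. (2025) allow arbitrary norms. These analyses do not say which minimizer is selected. Zhong et al. (2026) and Dufort-Labbé et al. (2026) find empirically that a non-Euclidean perturbation helps more when the descent step shares its geometry. Theorem 4.4 exhibits one way in which unmatched geometries can fail.

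**Targeting sharpness directly** Random perturbations reduce the Hessian trace (Ahn et al., 2023). Tahmasebi et al. (2024) optimize sharpness measures defined by integrals over perturbations, and Luo et al. (2024) add an estimated top eigenvector to the perturbation. Becker et al. (2024) use past gradients to save one evaluation. Gibbs-SAM targets the worst case over an arbitrary ball.

**Tools** Gibbs sampling of singular vectors appears in Hoff (2009). We also use two standard ideas from stochastic approximation: limits described by differential inclusions (Benaïm et al., 2005) and averaging through a Poisson equation (Benveniste et al., 1990).

## 3 Algorithmic derivation

Write $|\cdot|$ for the Euclidean (Frobenius) norm on $\mathbb R^d$. Let $K$ be the unit ball of an arbitrary norm, $\|g\|_*=\max_{\varepsilon\in K}\langle g,\varepsilon\rangle$ its dual norm, and $r_K=\max_{\varepsilon\in K}|\varepsilon|$. We consider two oracles for (1). The first is the exact linear oracle, with arbitrary tie-breaking:

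$$\varepsilon^k\in\operatorname*{Arg\,max}_{\varepsilon\in K}\langle\nabla f(x^k),\varepsilon\rangle. \tag{LMO}$$

For the second, $x$ is a tuple of matrices and $K$ is the product of their nuclear norm balls. With $G_i^k$ the blocks of $\nabla f(x^k)$, one warm-started power iteration gives

$$v_i^k\in\operatorname*{Arg\,max}_{|v|=1}\langle u_i^{k-1},G_i^kv\rangle,\qquad u_i^k\in\operatorname*{Arg\,max}_{|u|=1}\langle u,G_i^kv_i^k\rangle,\qquad \varepsilon^k=\big(u_i^k(v_i^k)^\top\big)_i. \tag{PI}$$

This is the practical νSAM oracle without its numerical stabilizer.

Under (LMO), we say that $\varepsilon\in K$ is *aligned* with $g$ if $\langle g,\varepsilon\rangle=\|g\|_*$. Under (PI), a tuple $\varepsilon=(u_iv_i^\top)_i$ with unit factors is aligned with $g=(G_i)_i$ if $G_iv_i=\varsigma_iu_i$ and $G_i^\top u_i=\varsigma_iv_i$ for some $\varsigma_i\ge0$.

### 3.1 Which perturbation does SAM find?

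Consider a quadratic with Hessian $0\preceq H\prec(2/\gamma)I$, and write $x=\rho z$. One step maps $z$ to $\hat z=z-\gamma H(z+\varepsilon)$. Define

$$\boxed{R=(I-\tfrac\gamma2H)^{-1},\qquad A=HR,\qquad B=H^2R,} \tag{2}$$

and the *level*

$$\ell(z,\varepsilon)=\frac4{\gamma^2}\Big(\gamma\langle Hz,\varepsilon\rangle-\langle z,R^{-1}z\rangle\Big).$$

**Lemma 3.1.** *Let $w=z+\hat z$. For all $z,\varepsilon,\varepsilon'$,*

$$\ell(\hat z,\varepsilon')-\ell(z,\varepsilon)=\tfrac2\gamma\langle w,Hw\rangle+\tfrac4\gamma\langle H\hat z,\varepsilon'+\varepsilon\rangle. \tag{3}$$

*Moreover, $w=0$ if and only if $z=\frac\gamma2A\varepsilon$. In that case $Hz=\frac\gamma2B\varepsilon$, $z+\varepsilon=R\varepsilon$ and $\ell(z,\varepsilon)=\langle\varepsilon,B\varepsilon\rangle$.*

Both oracles return a perturbation $\varepsilon'$ at least as good as $-\varepsilon$, so the level never decreases. This drives the method toward two-cycles in which $\varepsilon$ is aligned with $B\varepsilon\approx H^2\varepsilon$. A maximizer in the definition of $S$ is instead aligned with $H\varepsilon$. For the Euclidean ball the two conditions agree, because $H$ and $B$ have the same eigenvectors.

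### 3.2 The sampled update

The extra factor of $H$ arises because the perturbation influences the next oracle call only through the iterate. The gradient at the *perturbed* point contains $H\varepsilon$ directly, so we use it instead. A random sign keeps the iterate close to the minimizers, and sampling lets the perturbation leave local maxima.

Let $\pi_0$ be a probability measure whose support $\mathcal A\subseteq K$ contains the extreme points of $K$. A *sampler* at inverse temperature $\beta>0$ is a family of Markov kernels $Q_g(a,da')=q(g,a,a')\pi_0(da')$ on $\mathcal A$ such that:

1. $Q_g$ leaves the measure $e^{\beta\langle g,a\rangle}\pi_0(da)$ invariant;
2. $q$ is positive, continuous, and locally Lipschitz in $g$ uniformly in $a,a'$.

Drawing exactly from the normalized measure in item 1 is a sampler for any norm.

> **Algorithm 1** Gibbs-SAM
>
> **Require:** $x^0\in\mathbb R^d$ and $a^{-1},a^0\in\mathcal A$
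>
> **Repeat** for $k=0,1,\dots$
> 1. Draw an independent uniform sign $\sigma_k$ and compute $\tilde g^k=\nabla f(x^k+\rho\sigma_ka^k)$.
> 2. Set $x^{k+1}=x^k-\gamma\tilde g^k$.
> 3. Draw $a^{k+1}\sim Q_{\sigma_k\tilde g^k/\rho}(a^{k-1},\cdot)$.

The warm start is $a^{k-1}$ rather than $a^k$. This gives consecutive pairs an explicit invariant law when the Hessian is frozen.

### 3.3 Implementation

For the νSAM ball, let $\pi_0$ be the law of $(u_iv_i^\top)_i$ with independent uniform unit factors. Write $\mathrm{vMF}(y)$ for the law on the unit sphere with density proportional to $e^{\langle y,\cdot\rangle}$. Given $g=(G_i)_i$, draw

$$\boxed{v_i'\sim\mathrm{vMF}(\beta G_i^\top u_i),\qquad u_i'\sim\mathrm{vMF}(\beta G_iv_i').} \tag{4}$$

These are the two conditional laws of the density proportional to $e^{\beta u^\top G_iv}$. The law of $u_i'v_i'^\top$ does not depend on the sign of $u_i$, so (4) is a sampler. It is one power iteration with normalization replaced by sampling. As in νSAM, the perturbation is added and removed in place, so only the factors of two perturbations are stored.

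## 4 Analysis of the limit dynamics

**Assumption 4.1.** *The loss $f:\mathbb R^d\to\mathbb R$ is $C^\infty$, and $\Gamma$ is a smooth embedded manifold of local minimizers. For $p\in\Gamma$, the kernel of $H_p=\nabla^2f(p)$ is the tangent space of $\Gamma$ at $p$.*

Fix a compact set $\Omega\subseteq\Gamma$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H_p$, and let the nonzero ones lie in $[\mu,L]$ on $\Omega$. We take $\gamma\le\gamma_0<2/L$, and write $R_p,A_p,B_p,\ell_p$ for the objects of Section 3.1 with $H=H_p$.

Decompose $x^k=p^k+\rho z^k$, where $p^k$ is the nearest point of $\Gamma$. All runs start with $p^0\in\Omega$ and $|z^0|\le Z_0$, for an arbitrary fixed $Z_0$. Put

$$\eta=\gamma\rho^2,\qquad N=\min\{k:p^k\notin\Omega\},\qquad \ell_k=\ell_{p^k}(z^k,\varepsilon^k).$$

Interpolate the points $p^{k\wedge N}$ linearly at the times $k\eta$. A *limit trajectory* is a locally uniform limit $X$ of these paths as $\rho\to0$ with $\gamma$ fixed. We consider it until it first leaves the interior of $\Omega$ in $\Gamma$.

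The gradient along $\Gamma$ is denoted by $\nabla_\Gamma$ and is always taken with $\varepsilon$ held fixed. Define

$$S_\gamma(p)=\max_{\varepsilon\in K}\langle\varepsilon,A_p\varepsilon\rangle,\qquad \partial S_\gamma(p)=\operatorname{conv}\{\nabla_\Gamma\langle\varepsilon,A_p\varepsilon\rangle:\varepsilon\text{ attains the maximum}\}.$$

Thus $S_0=S$. The *subgradient flow* $\dot X\in-\frac12\partial S_\gamma(X)$ is unique and never increases $S_\gamma$ (Lemma B.3).

### 4.1 Dynamics in an arbitrary norm

The perturbations that sustain a two-cycle at $p$ form the set

$$\mathrm{Cyc}(p)=\{\varepsilon:\varepsilon\text{ is aligned with }B_p\varepsilon\}.$$

The level of such a perturbation is $\langle\varepsilon,B_p\varepsilon\rangle$. A *barrier* is a Lipschitz function $b$, defined near $\Omega$, such that for each $p\in\Omega$ no element of $\mathrm{Cyc}(p)$ has level $b(p)$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, and run (1) with (LMO) or (PI) and a fixed $\gamma<2/L$. Every sequence of runs with $\rho\to0$ has a subsequence converging to a limit trajectory $X$. If $b$ is a barrier and the runs satisfy $\ell_0\ge b(p^0)$, then for almost every time*

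$$\dot X\in-\tfrac12\operatorname{conv}\big\{\nabla_\Gamma\langle\varepsilon,A_X\varepsilon\rangle:\ \varepsilon\in\mathrm{Cyc}(X),\ \langle\varepsilon,B_X\varepsilon\rangle\ge b(X)\big\}. \tag{5}$$

A sufficiently negative constant is a barrier for which the starting condition always holds. The theorem therefore constrains every run, and higher barriers give more precise conclusions.

We will use $b^\star(p)=\frac12\max_{\varepsilon\in K}\langle\varepsilon,B_p\varepsilon\rangle$, and say that a run *starts high* if $\ell_0\ge b^\star(p^0)$. For small $\rho$, such runs include an open set of initializations. Indeed, let $\varepsilon^\star$ be an extreme point attaining the maximum. By Lemma 3.1, $\ell(\frac\gamma2A\varepsilon^\star,\varepsilon^\star)=2b^\star$. It then suffices to take $z^0$ near $\frac\gamma2A\varepsilon^\star$ and, under (PI), a warm start near the left factors of $\varepsilon^\star$.

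**Corollary 4.3.** *Suppose Assumption 4.1 holds, (LMO) is used, and one of the following holds throughout $\Omega$:*

- *(a) $K$ is a Euclidean ball and $\lambda_2\le\lambda_1/2$.*
- *(b) $K$ is arbitrary and $H_p$ has rank one.*
- *(c) $K$ is the nuclear norm ball of a single matrix, $\lambda_2\le\lambda_1/2$, and the top eigenvector of $H_p$ is a rank-one matrix.*

*Then every limit trajectory of runs that start high is the subgradient flow of $S_\gamma$. In cases (a) and (c), $S_\gamma=r_K^2\lambda_1/(1-\gamma\lambda_1/2)$, so $\lambda_1$ never increases.*

Case (a) recovers the flow of Wen et al. (2022), up to a change of time, and serves as our baseline. Case (c) includes Kronecker-factored Hessians with the stated gap.

### 4.2 Every other norm can sharpen

**Theorem 4.4.** *Let $d\ge3$. Suppose either that (LMO) is used and $K$ is not a Euclidean ball, or that (PI) is used and some layer is at least $2\times2$. Then there are $\Lambda>1$ and a smooth loss $f$, a sum of two squares, with the following properties.*

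1. *The zero set $\Gamma$ of $f$ is a linear subspace satisfying Assumption 4.1, and $\lambda_2\le\lambda_1/2$ on $\Gamma$.*
2. *For every integer $J\ge1$ there are $T,\gamma_0>0$ such that, for each $\gamma\le\gamma_0$ and all sufficiently small $\rho$, every run that starts high with $|x^0|\le\rho$ has an index $k\le T/\eta$ with*

$$f(x^k)=O(\rho^2),\qquad \nabla^2f(x^k)=\Lambda^J\,\nabla^2f(x^0)+O(\rho).$$

Consequently, no measure of sharpness that depends only on the Hessian, and grows strictly when the Hessian is scaled up, is decreased by the method on all losses. Corollary 4.3(a) is the converse statement for Euclidean balls. By Corollary 4.3(b), Hessian rank two and dimension three are the smallest possible.

The construction moves the *shape* of the Hessian around a loop. Over one loop, the logarithmic change in curvature measured by SAM's perturbations is negative, although the shape returns to where it began. We use this discrepancy to increase the *scale* of the Hessian while SAM measures a decrease at every point.

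**Remark 4.5.** For $d\ge4$, a variant of the loss has limit trajectories that go around a circle forever (Appendix B.3). No function of the weights then decreases strictly along the motion.

### 4.3 Gibbs-SAM follows the sharpness flow

Define

$$\alpha_\beta=\inf_{\zeta>0}\Big\{\zeta+\frac1\beta\log\frac1{\mathsf v(\zeta)}\Big\},\qquad \mathsf v(\zeta)=\inf_{a\in\mathcal A}\pi_0\{a':|a'-a|\le\zeta\}.$$

Compactness gives $\mathsf v(\zeta)>0$, so $\alpha_\beta\to0$ as $\beta\to\infty$. For the measure of Section 3.3, $\alpha_\beta=O(\beta^{-1}\log\beta)$.

**Theorem 4.6.** *Suppose Assumption 4.1 holds, and let $K$ be any norm ball. Let $X$ solve $\dot X\in-\frac12\partial S(X)$ with $X(0)=p^0$, and suppose it stays in the interior of $\Omega$ on $[0,T]$. For any sampler, any $a^{-1},a^0$, any $\gamma\le\gamma_0$ and all sufficiently small $\rho$, Algorithm 1 satisfies*

$$\mathbb E\max_{k\le\min(T/\eta,\,N)}|x^k-X(k\eta)|^2\le C\alpha_\beta+C_\beta\sqrt{\gamma+\rho}.$$

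*The probability that $N\le T/\eta$ obeys a bound of the same form. Neither constant depends on $\gamma$ or $\rho$, and $C$ does not depend on $\beta$.*

**Remark 4.7.** The theorem allows ties between worst-case perturbations and any number of local maxima. In particular, it applies to the losses of Theorem 4.4. The constant $C_\beta$ contains a mixing time and may be exponential in $\beta$. A general polynomial bound should not be expected for the nuclear norm, since evaluating $S$ then amounts to biquadratic optimization over two spheres, which is NP-hard (Ling et al., 2009).

## 5 Conclusion

In the small-radius, full-batch limit, SAM selects its perturbation with $B\approx H^2$ and descends $A\approx H$. In dimension at least three, every non-Euclidean ball admits a loss on which this mismatch makes the minimizer sharper. The failure can be avoided without giving up rank-one perturbations: a sampled power iteration on the perturbed gradient asymptotically follows the intended flow. It remains open how large the mismatch is in trained networks, and for which Hessians the sampler mixes quickly.

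# Appendix

## A Proofs for Section 3 (Algorithmic derivation)

*Proof of Lemma 3.1.* Let $\tilde\ell=\frac{\gamma^2}4\ell$. We have $w=2R^{-1}z-\gamma H\varepsilon=-\nabla_z\tilde\ell(z,\varepsilon)$. Since $\tilde\ell$ is quadratic in $z$,

$$\tilde\ell(z-w,\varepsilon)-\tilde\ell(z,\varepsilon)=|w|^2-\langle w,R^{-1}w\rangle=\tfrac\gamma2\langle w,Hw\rangle.$$

Now $z-w=-\hat z$, and $\tilde\ell(\hat z,\varepsilon')-\tilde\ell(-\hat z,\varepsilon)=\gamma\langle H\hat z,\varepsilon'+\varepsilon\rangle$. Adding the two identities gives (3). The other claims follow by substitution, using $R=I+\frac\gamma2A$. ∎

## B Proofs for Section 4 (Analysis of the limit dynamics)

Positive constants $c,C$ may change from line to line. Write $H_k=H_{p^k}$. Let $P_p$ be the orthogonal projection onto the tangent space at $p$, and put

$$D_p(y)=P_p\nabla^3f(p)[y,y]=\nabla_\Gamma\langle y,H_py\rangle.$$

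Since $A=\frac2\gamma(R-I)$, its differential is $dA=R\,(dH)\,R$. Hence

$$D_p(R_p\varepsilon)=\nabla_\Gamma\langle\varepsilon,A_p\varepsilon\rangle. \tag{6}$$

### B.1 Proof of Theorem 4.2

**Lemma B.1.** *Run (1) with arbitrary $\varepsilon^k\in K$. There is $Z$ such that, for small $\rho$, we have $|z^k|\le Z$ for $k\le N$, and for $k<N$*

$$z^{k+1}=z^k-\gamma H_k(z^k+\varepsilon^k)+O(\gamma\rho),\qquad p^{k+1}=p^k-\tfrac\eta2D_{p^k}(z^k+\varepsilon^k)+O(\eta\rho).$$

*All constants, including the threshold on $\rho$, are uniform in $\gamma\le\gamma_0$.*

*Proof.* With $c_0=\min\{\mu,2/\gamma_0-L\}$, we have $|1-\gamma\lambda|\le1-c_0\gamma$ for $\lambda\in[\mu,L]$. Set $Z=Z_0+(Lr_K+1)/c_0$ and assume inductively that $|z^k|\le Z$.

Let $y=z^k+\varepsilon^k$ and $\hat z=z^k-\gamma H_ky$. Taylor expansion gives

$$x^{k+1}=p^k+\rho\hat z-\tfrac\eta2\nabla^3f(p^k)[y,y]+O(\eta\rho).$$

The vector $\hat z$ is normal to $\Gamma$ at $p^k$. The nearest-point projection is smooth near $\Omega$ and maps $p^k+\rho\hat z$ to $p^k$. Its derivative is $P_{p^k}+O(\rho)$ within distance $O(\rho)$ of $p^k$. This proves the formula for $p^{k+1}$, and then $z^{k+1}=(x^{k+1}-p^{k+1})/\rho=\hat z+O(\gamma\rho)$. Finally,

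$$|z^{k+1}|\le(1-c_0\gamma)Z+\gamma Lr_K+O(\gamma\rho)\le Z$$

for small $\rho$. ∎

In the rest of this subsection, constants may depend on $\gamma$. Define the misalignment

$$\operatorname{mis}(g,\varepsilon)=\begin{cases}\|g\|_*-\langle g,\varepsilon\rangle&\text{under (LMO)},\\ \sum_i\big(|G_iv_i|+|G_i^\top u_i|-2u_i^\top G_iv_i\big)&\text{under (PI)}.\end{cases}$$

It is continuous, nonnegative and Lipschitz in $g$, and it vanishes exactly at aligned pairs. Put

$$\chi(p,z,\varepsilon)=|2R_p^{-1}z-\gamma H_p\varepsilon|^2+\operatorname{mis}(H_pz,\varepsilon)^2,$$

and let $\chi_k$ be its value at step $k$. By Lemma 3.1,

$$\chi=0\quad\Longrightarrow\quad\varepsilon\in\mathrm{Cyc}(p),\quad z+\varepsilon=R_p\varepsilon,\quad \ell_p(z,\varepsilon)=\langle\varepsilon,B_p\varepsilon\rangle. \tag{7}$$

**Lemma B.2.** *Under either oracle, $\ell_{k+1}\ge\ell_k+c\chi_k-C\rho$ for $k<N$.*

*Proof.* Let $g^k=\nabla f(x^k)/\rho=H_kz^k+O(\rho)$. Both oracles are invariant under positive scaling, so we may let $G_i^k$ denote the blocks of $g^k$. With $\hat z$ as above, put

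$$w=z^k+\hat z,\qquad e_k=\langle g^{k+1},\varepsilon^{k+1}+\varepsilon^k\rangle.$$

Lemma B.1 gives $g^{k+1}=H_k\hat z+O(\rho)=-g^k+H_kw+O(\rho)$. The vector $w$ is normal, so (3) yields

$$\ell_{k+1}-\ell_k\ge\tfrac{2\mu}\gamma|w|^2+\tfrac4\gamma e_k-C\rho. \tag{8}$$

Under (LMO), $e_k\ge0$ because $-\varepsilon^k\in K$, and $\operatorname{mis}(g^k,\varepsilon^k)=0$.

Under (PI), $\langle u_i^{k+1},G_i^{k+1}v_i^{k+1}\rangle\ge|(G_i^{k+1})^\top u_i^k|$. Therefore

$$e_k\ge\sum_i\Big(|(G_i^{k+1})^\top u_i^k|+\langle u_i^k,G_i^{k+1}v_i^k\rangle\Big)\ge0.$$

Replace $g^{k+1}$ by $-g^k$ in the sum, and use $|G_i^kv_i^k|=\langle u_i^k,G_i^kv_i^k\rangle$. This shows that the sum equals $\operatorname{mis}(g^k,\varepsilon^k)+O(|w|+\rho)$.

In both cases, $\operatorname{mis}(H_kz^k,\varepsilon^k)\le e_k+C(|w|+\rho)$. Since $e_k$ is nonnegative and bounded, $\chi_k\le C(e_k+|w|^2+\rho)$. Combine this with (8). ∎

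*Proof of Theorem 4.2.* By Lemma B.1 the interpolated paths are uniformly Lipschitz, so the Arzelà–Ascoli theorem gives a convergent subsequence. Before time $N$, the states $(p,z,\varepsilon)$ lie in the compact set where $p\in\Omega$, $|z|\le Z$, and $\varepsilon$ has the form required by the oracle.

*The barrier is not crossed.* By (7), the continuous function $|\ell-b|+\chi$ has no zero on this set. It is therefore at least some $2\kappa>0$. Suppose $\ell_k-b(p^k)\ge0$. If this difference is at least $\kappa$, it falls by at most $C\rho$ in one step, by Lemma B.2. Otherwise $\chi_k\ge\kappa$, and it increases for small $\rho$. Hence $\ell_k\ge b(p^k)$ for all $k\le N$.

*Most steps are close to a two-cycle.* The level is bounded. Summing Lemma B.2 gives, for each $T$,

$$\eta\sum_{k<\min(T/\eta,N)}\chi_k\le C(\eta+T\rho)\longrightarrow0. \tag{9}$$

*Passage to the limit.* Let $X$ be differentiable at $t$, let $p=X(t)$, and let $\mathcal V$ be the compact convex set on the right of (5) at $p$. Fix $\zeta>0$. By compactness, (6) and (7), there is $\kappa'>0$ such that every state with

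$$|p'-p|\le\kappa',\qquad \chi(p',z,\varepsilon)\le\kappa',\qquad \ell_{p'}(z,\varepsilon)\ge b(p')$$

has $-\frac12D_{p'}(z+\varepsilon)$ within $\zeta$ of $\mathcal V$.

Take $t'>t$ close to $t$. Far enough along the subsequence, all steps in $[t,t']$ satisfy the first and third conditions. By (9), the steps violating the second have vanishing total duration, and their velocities are bounded. Lemma B.1 and convexity then place $(X(t')-X(t))/(t'-t)$ within $\zeta$ of $\mathcal V$. Let $t'\downarrow t$ and then $\zeta\downarrow0$. ∎

### B.2 The subgradient flow and Corollary 4.3

**Lemma B.3.** *Let $0\le\gamma\le\gamma_0$. For $p,p'\in\Omega$ and $a\in K$,*

$$\big\langle\nabla_\Gamma\langle a,A_pa\rangle,\,p'-p\big\rangle\le S_\gamma(p')-\langle a,A_pa\rangle+C|p'-p|^2. \tag{10}$$

*From each interior point of $\Omega$, the subgradient flow exists and is unique until it leaves the interior. It satisfies $\frac d{dt}S_\gamma(X)=-2|\dot X|^2$ almost everywhere.*

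*Proof.* Expand $\langle a,A_{p'}a\rangle\le S_\gamma(p')$ around $p$. The normal component of $p'-p$ is $O(|p'-p|^2)$, which gives (10). In particular,

$$\langle\xi,p'-p\rangle\le S_\gamma(p')-S_\gamma(p)+C|p'-p|^2\qquad\text{for }\xi\in\partial S_\gamma(p). \tag{11}$$

A differential inclusion whose right side is upper semicontinuous, with nonempty compact convex values, has local solutions (Aubin & Cellina, 1984, Chapter 2). This applies to $-\frac12\partial S_\gamma$ in charts of $\Gamma$.

For two solutions $X,Y$, adding two instances of (11) gives $\frac d{dt}|X-Y|^2\le C|X-Y|^2$, and hence uniqueness. Finally, apply (11) with $p=X(t)$, $\xi=-2\dot X(t)$ and $p'=X(t\pm\zeta)$. Divide by $\zeta$ and let $\zeta\downarrow0$. ∎

*Proof of Corollary 4.3.* By Theorem 4.2, it suffices to show that each $\varepsilon\in\mathrm{Cyc}(p)$ either has level below $b^\star(p)$, or maximizes both $\langle\varepsilon,A_p\varepsilon\rangle$ and $\langle\varepsilon,B_p\varepsilon\rangle$ over $K$. The eigenvalues of $B_p$ are $\hat\lambda_j=\lambda_j^2/(1-\gamma\lambda_j/2)$, and $\hat\lambda_2\le\hat\lambda_1/4$ in all three cases. Let $e$ be a unit top eigenvector.

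(a) A cycle of nonzero level is an eigenvector of length $r_K$. It is either $\pm r_Ke$ or has level at most $b^\star/2$.

(b) Alignment forces $\langle e,\varepsilon\rangle=0$ or $|\langle e,\varepsilon\rangle|=\|e\|_*$.

(c) Here $\pm e\in K$ and $|\varepsilon|\le1$. With $y=|\langle e,\varepsilon\rangle|$, alignment gives

$$\hat\lambda_1y\le\langle\varepsilon,B_p\varepsilon\rangle\le\hat\lambda_1\big(y^2+\tfrac14(1-y^2)\big).$$

Thus $(3y-1)(y-1)\ge0$. Either $\varepsilon=\pm e$, or $y\le1/3$ and the level is at most $\hat\lambda_1/3<b^\star$. ∎

### B.3 Proof of Theorem 4.4

For a plane $V$ with orthonormal basis $e_1,e_2$, put

$$\mathbf n(\phi)=e_1\cos\phi+e_2\sin\phi,\qquad \mathbf t(\phi)=\mathbf n'(\phi),\qquad h(\phi)=\|\mathbf n(\phi)\|_*,\qquad \tau=h'/h.$$

The function $h>0$ is the support function of a planar convex body. Hence it is Lipschitz, and $\tau$ has bounded variation on a period. Outside a countable set, $h$ is differentiable and $\tau$ is continuous. Call these angles *regular*.

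If $\varepsilon$ maximizes $\langle\mathbf n(\psi),\cdot\rangle$ over $K$, then $h-\langle\mathbf n,\varepsilon\rangle$ has its minimum at $\psi$. Therefore

$$\frac{\langle\mathbf t(\psi),\varepsilon\rangle}{\langle\mathbf n(\psi),\varepsilon\rangle}\in[\tau(\psi-),\tau(\psi+)]. \tag{12}$$

At a regular angle, the projection of $\varepsilon$ onto $V$ thus has squared length $F=h^2(1+\tau^2)$. For regular $\phi_0<\phi_1$, define

$$\mathcal I=\tau(\phi_1)^2-\tau(\phi_0)^2+2\int_{\phi_0}^{\phi_1}\tau(1+\tau^2)\,d\phi.$$

**Lemma B.4.** *If $F$ is not constant on the regular angles of an interval, then $\mathcal I\ne0$ for some $\phi_0,\phi_1$ in that interval. If $d\ge3$ and $K$ is not a Euclidean ball, then $F$ is nonconstant for some plane.*

*Proof.* Suppose $\mathcal I$ always vanishes on the interval. Then $\tau^2$ agrees at regular angles with an absolutely continuous function $y$ satisfying $y'=-2\tau(1+y)$. Since $(h^2)'=2\tau h^2$, the product $h^2(1+y)$ is constant. This proves the first claim.

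For the second, suppose $F$ is constant on every plane. Call $a\in K$ *far* if $|a|=r_K$. In a plane containing a far point $a$, at angle $\phi_a$, we have $r_K\cos(\phi-\phi_a)\le h(\phi)\le r_K$. So $\phi_a$ is regular, and $F\equiv r_K^2$ on that plane.

Let $g$ be a point of differentiability of the dual norm, and let $\varepsilon_g$ be the maximizer of $\langle g,\cdot\rangle$ on $K$. Almost every $g$ is such a point. If $g$ is not parallel to $a$, the projection of $\varepsilon_g$ onto $\operatorname{span}(a,g)$ has length $r_K$. Hence $\varepsilon_g$ is far and lies in $\operatorname{span}(a,g)$.

Choosing $g$ nearly orthogonal to $a$ gives a far point $a'\ne\pm a$. Since $d\ge3$, almost every $g$ lies outside $\operatorname{span}(a,a')$. For these,

$$\varepsilon_g\in\operatorname{span}(a,g)\cap\operatorname{span}(a',g)=\mathbb Rg.$$

So $\|g\|_*=r_K|g|$ almost everywhere, and $K$ is a Euclidean ball. ∎

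**Step 1: choice of the plane.** Under (LMO), choose $V,\phi_0,\phi_1$ with $\mathcal I\ne0$ by Lemma B.4.

Under (PI), take $e_1=E_{11}$ and $e_2=(E_{12}+E_{21})/\sqrt2$, where $E_{ij}$ are the matrix units of a layer of size at least $2\times2$. For small $\phi$, the two largest singular values of $\mathbf n(\phi)$ are

$$\tfrac12\Big(\sqrt{1+\sin^2\phi}\pm\cos\phi\Big).$$

Hence $h=1-\phi^4/8+O(\phi^6)$ and $F=1-\phi^4/4+O(\phi^6)$. Lemma B.4 gives arbitrarily small $0<\phi_0<\phi_1$ with $\mathcal I\neq0$. Choose them so that the second singular value is below $h/2$ on a neighborhood of $[\phi_0,\phi_1]$.

**Step 2: a loop of Hessian shapes.** Let $\delta>0$ be small. Let $s\mapsto(\phi(s),r(s))$ be a smooth 1-periodic path around the rectangle $[\phi_0,\phi_1]\times[\delta,2\delta]$, monotone on each side and coming to rest at the corners. With $\mathbf n,\mathbf t$ evaluated at $\phi(s)$, set

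$$M(s)=\mathbf n\mathbf n^\top+r(s)\,\mathbf t\mathbf t^\top.$$

Put $C_0=8r_K/\min h$. Let $\mathcal C(s)$ be the set of $\varepsilon\in K$ that maximize $\langle\mathbf n(\psi),\cdot\rangle$ for some $\psi$ with $|\psi-\phi(s)|\le C_0\delta^2$. These sets are nonempty and have a closed graph. On $\mathcal C(s)$,

$$\langle\mathbf n,\varepsilon\rangle=h(\phi)+O(\delta^2)>0. \tag{13}$$

With $\vartheta=\langle\mathbf t,\varepsilon\rangle/\langle\mathbf n,\varepsilon\rangle$, differentiation gives

$$\omega(s,\varepsilon):=\frac{\langle\varepsilon,M'(s)\varepsilon\rangle}{\langle\varepsilon,M(s)\varepsilon\rangle}=\frac{2(1-r)\vartheta\,\phi'+\vartheta^2r'}{1+r\vartheta^2}.$$

The function $\bar\omega(s)=\max_{\varepsilon\in\mathcal C(s)}\omega(s,\varepsilon)$ is bounded and upper semicontinuous. We claim that, for small $\delta$ and one of the two orientations,

$$\int_0^1\bar\omega(s)\,ds<0. \tag{14}$$

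Let $|d\tau|$ be the total variation measure of $\tau$. By (12), for regular $\phi=\phi(s)$ and all $\varepsilon\in\mathcal C(s)$,

$$|\vartheta-\tau(\phi)|\le W_\delta(\phi):=|d\tau|\big([\phi-C_0\delta^2,\phi+C_0\delta^2]\big)+C\delta^2.$$

Fubini's theorem gives $\int_{\phi_0}^{\phi_1}W_\delta=O(\delta^2)$. Also $W_\delta(\phi_0)$ and $W_\delta(\phi_1)$ tend to zero, because these angles are regular. Replacing $\vartheta$ by $\tau$ therefore changes the integral by $O(\delta^2)$ on the sides where $\phi$ varies, and by $o(\delta)$ on the other two. Expanding in $r$,

$$\int_0^1\bar\omega\,ds=\oint\Big[\big(2\tau-2r\tau(1+\tau^2)\big)\,d\phi+\tau^2\,dr\Big]+o(\delta).$$

The term $2\tau\,d\phi$ integrates to zero. If $\phi$ increases along the side $r=2\delta$, the remaining terms integrate to $-\delta\mathcal I$. The other orientation gives $+\delta\mathcal I$. This proves (14).

**Step 3: the high cycles lie in $\pm\mathcal C(s)$.** Let $H$ be any positive multiple of $M(s)$ with $\gamma H\prec2I$. Then $B$ is a positive multiple of $\hat B=\mathbf n\mathbf n^\top+\hat r\,\mathbf t\mathbf t^\top$, where $0<\hat r\le r^2\le4\delta^2$. In particular,

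$$h^2\le\max_{\varepsilon\in K}\langle\varepsilon,\hat B\varepsilon\rangle\le h^2+4\delta^2r_K^2.$$

Let $\varepsilon$ be a cycle of level at least $b^\star$. After changing its sign if necessary,

$$\langle\mathbf n,\varepsilon\rangle\ge h/\sqrt2-O(\delta^2)\ge h/2.$$

So $\hat B\varepsilon$ is a positive multiple of some $\mathbf n(\psi)$ with $|\psi-\phi|\le C_0\delta^2$. Under (LMO), alignment gives $\varepsilon\in\mathcal C(s)$.

Under (PI), alignment makes $\langle\mathbf n(\psi),\varepsilon\rangle$ a singular value of $\mathbf n(\psi)$. It is at least $h(\psi)/\sqrt2-O(\delta^2)$, so by Step 1 it is the largest one. Again $\varepsilon\in\mathcal C(s)$.

By (13), the level of $\varepsilon$ is then $2b^\star(1-O(\delta^2))>b^\star$. Thus no cycle has level exactly $b^\star$.

These estimates are uniform in $\gamma$ and in the scale of $H$. Fix $\delta\le1/4$ small enough for Steps 2 and 3.

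**Step 4: the loss.** A bounded, periodic, upper semicontinuous function is a decreasing limit of continuous periodic functions. By (14), monotone convergence and uniform smooth approximation, there is a smooth 1-periodic function $\kappa$ with

$$\kappa(s)<-\bar\omega(s)\ \text{ for all }s,\qquad \log\Lambda:=\int_0^1\kappa>0.$$

Choose a unit vector $e\perp V$, and define

$$H(s)=\exp\Big(\int_0^s\kappa\Big)M(s),\qquad f(x)=\tfrac12\big\langle x,H(\langle e,x\rangle)\,x\big\rangle.$$

This loss is a sum of two squares with zero set $\Gamma=V^\perp$, and $H_p=H(\langle e,p\rangle)$ on $\Gamma$. Since $\lambda_2/\lambda_1=r\le1/2$, property 1 holds. Furthermore, $H(s+1)=\Lambda H(s)$, whereas

$$\langle\varepsilon,H'(s)\varepsilon\rangle\le\langle\varepsilon,H(s)\varepsilon\rangle\big(\kappa(s)+\bar\omega(s)\big)<0\qquad\text{for }\varepsilon\in\pm\mathcal C(s). \tag{15}$$

**Step 5: the trajectory.** Take $\Omega=\{p\in\Gamma:|p|\le J+1\}$. On $\Omega$ we have $R=I+O(\gamma)$. By (15) and compactness, there are $\gamma_0\in(0,2/L)$ and $v_0>0$ such that

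$$-\tfrac12\langle R\varepsilon,H'(s)R\varepsilon\rangle\ge v_0\qquad\text{for }\gamma\le\gamma_0,\quad |s|\le J+1,\quad \varepsilon\in\pm\mathcal C(s).$$

By Step 3, $b^\star$ is a barrier. Also $D_p(y)=\langle y,H'(s)y\rangle e$, where $s=\langle e,p\rangle$. Theorem 4.2 and (6) now show that every limit trajectory of the runs in property 2 has the form $X(t)=s(t)e$. It satisfies $s(0)=0$ and $\dot s\ge v_0$ until $s=J+1$.

Let $T=(J+1)/v_0$. For small $\rho$, each of these runs reaches $\langle e,p^k\rangle\ge J$ at some $k\le\min(T/\eta,N)$. Otherwise a sequence of failing runs would have a limit trajectory contradicting the previous paragraph.

At the first such $k$, we have $\langle e,p^k\rangle=J+O(\eta)$ and $|x^k-p^k|=O(\rho)$. Hence $f(x^k)=O(\rho^2)$ and $\nabla^2f(x^k)=\Lambda^JH(0)+O(\rho)$. Since $\nabla^2f(x^0)=H(0)+O(\rho)$, property 2 follows. ∎

*Proof of Remark 4.5.* Replace $\kappa$ by $\kappa-\log\Lambda$. Then $H$ is periodic and (15) still holds. Replace $\langle e,x\rangle$ by $1/(2\pi)$ times the polar angle of the projection of $x$ onto a plane in $V^\perp$. Where this projection has length below $1/2$, interpolate $H$ smoothly to the identity on $V$. Let $\Omega$ be a small compact neighborhood in $\Gamma$ of the unit circle of that plane. The drift is now purely angular. As in Step 5, for small $\gamma$, limits of runs that start high on the circle stay on it and have angular speed bounded below by a positive constant. ∎

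### B.4 Proof of Theorem 4.6

Lemma B.1 applies with $\varepsilon^k=\sigma_ka^k$. Let $\mathcal F_k$ be the history just before $\sigma_k$ is drawn. Then $n=\min(\lfloor T/\eta\rfloor,N)$ is a bounded stopping time.

**Step 1: the normal displacement is small.** The sign $\sigma_k$ is independent of $\mathcal F_k$ and has mean zero. So, for $k<N$,

$$\mathbb E\big[|z^{k+1}|^2\mid\mathcal F_k\big]\le(1-c_0\gamma)|z^k|^2+C\gamma(\gamma+\rho).$$

Summing up to $n$ gives $\eta\,\mathbb E\sum_{k<n}|z^k|^2\le C(\gamma+\rho)$. By the Cauchy–Schwarz inequality,

$$\eta\,\mathbb E\sum_{k<n}|z^k|\le C\sqrt{\gamma+\rho}. \tag{16}$$

**Step 2: the chain with a frozen Hessian.** Let $\Pi_p$ be the kernel on $\mathcal A^2$ that sends $(a,a')$ to $(a'',a)$, where $a''\sim Q_{H_pa}(a',\cdot)$. Consider the probability measure

$$\pi_p(da,da')=\mathcal Z_p^{-1}e^{\beta\langle a,H_pa'\rangle}\pi_0(da)\pi_0(da').$$

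Resampling $a'$ preserves its conditional law given $a$, and the swap preserves $\pi_p$ by symmetry. So $\pi_p$ is invariant under $\Pi_p$.

Define the deficit $\Delta_p(a,a')=S(p)-\langle a,H_pa\rangle\ge0$. Since $H_p\succeq0$, we have $2\langle a,H_pa'\rangle\le\langle a,H_pa\rangle+\langle a',H_pa'\rangle$. Symmetry and nonnegativity of relative entropy then give

$$\mathbb E_{\pi_p}\langle a,H_pa\rangle\ge\mathbb E_{\pi_p}\langle a,H_pa'\rangle\ge\beta^{-1}\log\mathcal Z_p.$$

The maximum $S(p)$ is attained at an extreme point of $K$, which lies in $\mathcal A$. Restrict both variables in $\mathcal Z_p$ to the $\zeta$-ball around that point. This yields

$$\beta^{-1}\log\mathcal Z_p\ge S(p)-2Lr_K\zeta-2\beta^{-1}\log(1/\mathsf v(\zeta)).$$

Hence $\mathbb E_{\pi_p}\Delta_p\le C\alpha_\beta$.

Positivity and continuity of $q$ give $\Pi_p^2(\theta,\cdot)\ge c_\beta\,\pi_0\otimes\pi_0$ for some $c_\beta>0$, uniformly in $p\in\Omega$ and $\theta\in\mathcal A^2$. So $\Pi_p^2$ contracts total variation by the factor $1-c_\beta$. Since $\alpha_\beta>0$, we can choose $j_0=j_0(\beta)$ with $\Pi_p^{j_0}\Delta_p\le C\alpha_\beta$.

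Put $\Psi_p=\sum_{j<j_0}\Pi_p^j\Delta_p$. Then

$$\Delta_p\le\Psi_p-\Pi_p\Psi_p+C\alpha_\beta. \tag{17}$$

The sum is finite, and both $\Pi_p$ and $\Delta_p$ are Lipschitz in $p$. So $\Psi_p$ is bounded by $C_\beta$ and is $C_\beta$-Lipschitz in $p$, in the supremum norm, near $\Omega$.

**Step 3: the actual perturbations are nearly worst-case.** Let $\theta_k=(a^k,a^{k-1})$ and $\Delta_k=\Delta_{p^k}(\theta_k)$. Taylor expansion gives

$$\sigma_k\tilde g^k/\rho=H_ka^k+O(|z^k|+\rho).$$

The law of $\theta_{k+1}$ given $\mathcal F_k$ is therefore within $C_\beta(|z^k|+\rho)$ of $\Pi_{p^k}(\theta_k,\cdot)$ in total variation. Since $|p^{k+1}-p^k|\le C\eta$, (17) implies that, for $k<N$,

$$\Delta_k\le\Psi_{p^k}(\theta_k)-\mathbb E\big[\Psi_{p^{k+1}}(\theta_{k+1})\mid\mathcal F_k\big]+C\alpha_\beta+C_\beta(|z^k|+\rho).$$

Sum up to $n$ and take expectations. The $\Psi$ terms telescope, and (16) gives

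$$\eta\,\mathbb E\sum_{k<n}\Delta_k\le C\alpha_\beta+C_\beta\sqrt{\gamma+\rho}. \tag{18}$$

**Step 4: comparison with the flow.** Let $X_k=X(k\eta)$ and $E_k=|p^k-X_k|^2$. By Lemma B.1,

$$p^{k+1}-p^k=-\tfrac\eta2D_{p^k}(a^k)+O\big(\eta(|z^k|+\rho)\big).$$

Apply (10) for $S=S_0$, with $p=p^k$ and $p'=X_k$. This gives

$$2\langle p^k-X_k,\,p^{k+1}-p^k\rangle\le\eta\big(S(X_k)-S(p^k)+\Delta_k\big)+C\eta(E_k+|z^k|+\rho).$$

Next apply (11) with $p=X(t)$, $p'=p^k$ and $\xi=-2\dot X(t)$. Integrating over $[k\eta,(k+1)\eta]$ gives

$$-2\langle p^k-X_k,\,X_{k+1}-X_k\rangle\le\eta\big(S(p^k)-S(X_k)\big)+C\eta(E_k+\eta).$$

The values of $S$ cancel when we add these inequalities. Both increments have size $O(\eta)$, so

$$E_{k+1}\le(1+C\eta)E_k+C\eta(\Delta_k+|z^k|+\rho).$$

Since $E_0=0$, the discrete Grönwall inequality gives

$$\max_{k\le n}E_k\le C\eta\sum_{k<n}(\Delta_k+|z^k|+\rho).$$

The stated bound follows from (16), (18) and $|x^k-p^k|\le Z\rho$.

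Finally, $X([0,T])$ has positive distance from $\Gamma\setminus\Omega$. If $N\le T/\eta$, then $E_N$ is at least the square of that distance. Markov's inequality gives the bound on the probability of this event. ∎
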